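\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\vZ}{\mathbf Z}
\newcommand{\vW}{\mathbf W}
\newcommand{\vk}{\mathbf k}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\N}{\mathrm N}
\newcommand{\dks}{d_{\mathrm{KS}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\err}{\mathrm{Err}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

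\begin{document}

\title[Berry--Esseen bound over convex sets for sample quantiles]{An Optimal Berry--Esseen Bound over Convex Sets for Sample Quantiles with Locally Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Berry--Esseen bound, uniform over all convex sets, for the joint law of a fixed number of sample quantiles of $n$ locally dependent random variables. The error is $O(D^{3/2}\sigma^{-2}n^{-1/2})$, where $D$ bounds the sizes of the dependency neighborhoods and $\sigma^2$ is the least eigenvalue of the approximating covariance matrix. An example with two quartiles shows that this order is optimal in $n$, $D$ and $\sigma$ simultaneously. The result strengthens the theorems of Dey and Terlov: it removes their logarithmic factors, as they conjectured for the median, lowers $D^2$ to $D^{3/2}$, and replaces orthants by convex sets. The proof applies a Gaussian interpolation in which the ranks are smoothed instead of the test function.
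\end{abstract}

\maketitle

\section{Introduction}

Sample quantiles are among the oldest statistics known to obey a Central Limit Theorem (CLT). For i.i.d.\ data the normal approximation has rate $n^{-1/2}$, both for one quantile \cite{Reiss74} and for several, whose joint density is explicit \cite{Reiss89}. For dependent data there are two standard routes. The first is the Bahadur representation \cite{Bahadur66}, extended to $m$-dependent sequences in \cite{Sen68}. Its normalized remainder has order $n^{-1/4}$ \cite{Kiefer67}, so simply discarding the remainder cannot give the rate $n^{-1/2}$. The second route expresses the distribution function of a quantile through a sum of indicators. In this way Lahiri and Sun \cite{LahiriSun09} obtained the rate $n^{-1/2}$ for one quantile of a stationary mixing sequence, under conditions of G\"otze--Hipp type.

The work closest to ours is that of Dey and Terlov \cite{DT22}, who followed the second route for general locally dependent data. Suppose that the neighborhood sizes $D_1\le D_2\le D_3$, defined below, are $O(n^{1/4})$, and that the relevant variances and densities are bounded above and below. They bounded the Kolmogorov distance between the normalized median and the normal law by a multiple of
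\begin{equation}\label{eq:DT}
D_1\sqrt{\log n+D_1}\,\sqrt{\frac{\log n}{n}}+\frac{D_3^2}{\sqrt n}.
\end{equation}
They also proved a similar bound for the joint distribution function of several quantiles, and conjectured that the rate for the median is $n^{-1/2}$ when the neighborhoods are bounded. This route is confined to orthants. An event concerning the interquartile range, or a confidence ellipsoid, is not an event about a fixed sum of indicator vectors.

In this work we keep the dependence assumption of \cite{DT22} and prove a bound of order $D_3\sqrt{D_1/n}$ that holds over all convex sets. We make the dependence on the covariance explicit, and we show that the resulting order cannot be improved.

\subsection{Stein's method and interpolation}
Stein's method gives normal approximations for locally dependent \emph{sums}; see \cite{BKR89,ChenShao04,Fang16,RinottRotar96} and, for recent refinements, \cite{CSZ26,Janisch26,JL24}. Consider $n$ indicators with probabilities bounded away from $0$ and $1$, neighborhoods of size $D$, and total variance $n\sigma^2$. The bounds of \cite{CSZ26,Fang16,Janisch26,JL24} then contain a term of order $D^2/(\sigma^3\sqrt n)$. For nonlinear statistics of independent data, bounds over convex sets are given in \cite{ShaoZhang22}.

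We work with the quantiles directly. The main observation is that, once Gaussian noise is added to the ranks, the law of the quantile vector is a smooth function of the empirical distribution function, in total variation norm. The framework around this observation is borrowed. Interpolation combined with Stein-type expansions is developed in \cite{Rollin13}. Expansions over nested neighborhoods appear in \cite{BKR89,Fang16,Fang19}. Bounding the best constant by a fraction of itself is the device of \cite{Bolthausen84,Gotze91}; see \cite{Fang16,RinottRotar96} for related recursions under local dependence.

\subsection{Notations}
\begin{itemize}
\item $Z$ and $\vZ$ are standard Gaussian in $\R$ and $\R^\ell$, and $\Phi$ is the distribution function of $Z$. Auxiliary Gaussian vectors are independent of each other and of the data.
\item $|x|$, $|x|_1$ and $|x|_\infty$ are the Euclidean, $\ell^1$ and maximum norms. We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $\succeq$ for the positive semidefinite order.
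\item Functions on $\R$ act on vectors coordinatewise, and $xy$ is the coordinatewise product. For $J\subseteq[\ell]$, the vector $x_J$ equals $x$ on $J$ and $0$ elsewhere. Also $\1=(1,\dots,1)$.
\item $\dks$ and $\dtv$ are the Kolmogorov and total variation distances.
\item The constants in $\lesssim$, $\approx$ and $O(\cdot)$ are absolute in Sections \ref{sec:prelim}--\ref{sec:optimal} and in the theorems.
\end{itemize}

\subsection{Setup}
Let $X_1,\dots,X_n$ be real random variables with order statistics $X_{(1)}\le\dots\le X_{(n)}$, and put $F(x):=n^{-1}\sum_i\pr(X_i\le x)$. Fix $0<\alpha_1<\dots<\alpha_\ell<1$. As in \cite{DT22}, the sample quantiles are $Q_k:=X_{(\lfloor n\alpha_k\rfloor+1)}$.

\begin{assumption}\label{as:F}
There are $m_k\in\R$, $\theta_k>0$, $\varepsilon>0$ and $A\ge0$ such that
\[
|F(m_k+y)-\alpha_k-\theta_ky|\le Ay^2\qquad\text{for all }|y|\le\varepsilon,\ k\in[\ell].
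\]
\end{assumption}

\begin{assumption}\label{as:LD}
There are sets $\{i\}\subseteq N_i\subseteq N_{ij}\subseteq N_{ijk}\subseteq[n]$, indexed by $i\in[n]$, $j\in N_i$ and $k\in N_{ij}$, such that
\begin{enumerate}
\item $X_i$ is independent of $(X_l)_{l\notin N_i}$;
\item $(X_i,X_j)$ is independent of $(X_l)_{l\notin N_{ij}}$;
\item $(X_i,X_j,X_k)$ is independent of $(X_l)_{l\notin N_{ijk}}$.
\end{enumerate}
\end{assumption}

Let $D_1\le D_2\le D_3$ be the largest sizes of the sets $N_i$, $N_{ij}$ and $N_{ijk}$. Assumption \ref{as:LD} is the one used in \cite{DT22,Fang16}. For a dependency graph it holds with $D_3\le3D_1$, by taking unions of closed neighborhoods. Assumption \ref{as:F} is weaker than its counterpart in \cite{DT22}, since the individual laws need not be smooth or share their quantiles.

Define
\[
\vW:=\big(\theta_k\sqrt n\,(Q_k-m_k)\big)_{k\in[\ell]},\qquad
\Sigma:=\frac1n\cov\Big(\big(\textstyle\sum_i1_{\{X_i\le m_k\}}\big)_{k\in[\ell]}\Big).
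\]
We assume that the least eigenvalue $\sigma^2$ of $\Sigma$ is positive, and we set
\[
\beta_n:=\frac{D_3\sqrt{D_1}}{\sigma^2\sqrt n},\qquad
\rho:=\max_{k\in[\ell]}\Big(\frac{A}{\theta_k^2}+\frac1{\varepsilon\theta_k}\Big).
\]

\begin{definition}
A Borel set $E\subseteq\R^\ell$ is \emph{monotone} with orientation $\xi\in\{-1,1\}^\ell$ if $x+\xi u\in E$ for all $x\in E$ and $u\in[0,\infty)^\ell$. The class $\cM_q$ consists of the sets that can be built from $q$ monotone sets, with any orientations, by unions, intersections and complements.
\end{definition}

Orthants and half-spaces lie in $\cM_1$, rectangles in $\cM_2$, and polytopes with $q$ facets in $\cM_q$.

\subsection{Main results}
We begin with a single quantile.

\begin{theorem}\label{thm:uni}
Let $\ell=1$. Under Assumptions \ref{as:F} and \ref{as:LD},
\[
\dks\Big(\frac{\theta_1\sqrt n}{\sigma}(Q_1-m_1),\,Z\Big)\lesssim(1+\rho)\,\frac{D_3\sqrt{D_1}}{\sigma^2\sqrt n}.
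\]
\end{theorem}

For bounded neighborhoods this gives the rate $n^{-1/2}$ conjectured in \cite[Section 5]{DT22}. It is the case $\ell=q=1$ of our main theorem.

\begin{theorem}\label{thm:multi}
Under Assumptions \ref{as:F} and \ref{as:LD}, for all $n,\ell,q\ge1$,
\begin{equation}\label{eq:main}
\sup_{E\in\cM_q}\big|\pr(\vW\in E)-\pr(\Sigma^{1/2}\vZ\in E)\big|\lesssim q\,\ell^3(1+\rho)\,\frac{D_3\sqrt{D_1}}{\sigma^2\sqrt n}.
\end{equation}
The same bound with $q=2^\ell$ holds for the supremum over all convex Borel sets $E\subseteq\R^\ell$.
\end{theorem}

The order $\beta_n$ is already attained by half-planes.

\begin{theorem}\label{thm:lower}
There is an absolute constant $L_0\ge1$ with the following property. Let $d,n_1,n_2$ be positive integers such that $4$ divides $2n_1+n_2$ and $L_0\sqrt{n_1}\le n_2\le n_1/L_0$. Then there are $n=d(2n_1+n_2)$ random variables, each uniform on $(0,1)$, that satisfy Assumption \ref{as:LD} with $D_1=D_2=D_3=2d$ and for which, with $(\alpha_1,\alpha_2)=(\frac14,\frac34)$,
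\[
\sigma^2\approx\frac{dn_2}{n_1},\qquad
\sup_{E\text{ half-plane}}\big|\pr(\vW\in E)-\pr(\Sigma^{1/2}\vZ\in E)\big|\gtrsim\beta_n\approx\frac{\sqrt{n_1}}{n_2}.
\]
\end{theorem}

\begin{remark}
Under the hypotheses of \cite{DT22}, $\rho$ and $1/\sigma$ are bounded. For fixed $\ell$ our bound is then $O(D_3\sqrt{D_1/n})$, to be compared with \eqref{eq:DT}. With $\rho$ and $1/\sigma$ bounded, the CLT holds as soon as $D_3=o(n^{1/3})$, in place of $D_3=o(n^{1/4})$, and no upper bound on $\Sigma$ is needed. Since always $\sigma^2\le D_1$, the quantity $\beta_n$ never exceeds $D_1D_3/(\sigma^3\sqrt n)$.
\end{remark}

\begin{remark}
When $D_1\approx D_3\approx D$, the bound is informative only for $D^{3/2}/\sqrt n\lesssim\sigma^2\lesssim D$. Theorem \ref{thm:lower} covers this whole range, up to constants. For $\ell=1$ we prove optimality only when $\sigma^2\approx D$; see Section \ref{sec:optimal}. We do not claim that the factors $\ell^3$ and $2^\ell$ are optimal.
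\end{remark}

\subsection{Organization}
Section \ref{sec:MA} treats moving averages. Section \ref{sec:prelim} develops the smoothing of ranks and the local expansion. Theorem \ref{thm:multi}, and with it Theorem \ref{thm:uni}, is proved in Section \ref{sec:proof}. The lower bounds are in Section \ref{sec:optimal}.

\section{Application to the moving-average model}\label{sec:MA}

Let $X_t=\mu+\zeta_t+\sum_{i=1}^pc_i\zeta_{t-i}$, where the $\zeta_i$ are i.i.d.\ standard normal, $c_i\ge0$ and $1\le p\le n$. In this section constants depend only on $\alpha_1,\dots,\alpha_\ell$. We can take $D_1\le2p+1$ and $D_3\le3(2p+1)$. Since $\rho$ is invariant under affine changes of the data, $\rho=O(1)$.

Let $h=\sum_ku_k1_{(-\infty,m_k]}$, and let $\hat h_j$ be its coefficients in the orthonormal Hermite basis for the law of $X_1$. Mehler's formula gives
\[
\cov(h(X_s),h(X_t))=\sum_{j\ge1}\hat h_j^2\,\mathrm{Corr}(X_s,X_t)^j\ge0 .
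\]
Hence $\Sigma\succeq(\alpha_{j\wedge k}-\alpha_j\alpha_k)_{j,k}$, and $\sigma$ is bounded below. By Theorem \ref{thm:multi},
\[
\sup_{E\text{ convex}}\big|\pr(\vW\in E)-\pr(\Sigma^{1/2}\vZ\in E)\big|=O\big(p^{3/2}/\sqrt n\big),
\]
uniformly in the coefficients. The bound for the median in \cite[Section 2]{DT22} is $(p^2+p\log n)/\sqrt n$. Ours also applies to the interquartile range, to any other linear combination of the $Q_k$, and to the $\chi^2_\ell$ approximation of $\vW^{\mathsf T}\Sigma^{-1}\vW$.

If all $c_i=1$, the correlations are at least $\frac12$ up to lag $(p+1)/2$. The form $u\mapsto\sum_{j\ge1}2^{-j}\hat h_j^2$ is positive definite, so $\sigma^2$ is of order $p$, and the bound becomes $O(\sqrt{p/n})$.

\section{Preliminary Results}\label{sec:prelim}

\subsection{The counting process and variance control}
Let $U_1,\dots,U_n$ be i.i.d.\ uniform on $(0,1)$ and independent of the data. Set
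\[
V_i:=n\big(F(X_i-)+U_i(F(X_i)-F(X_i-))\big).
\]
The $V_i$ satisfy Assumption \ref{as:LD} with the same neighborhoods. If $I$ is an independent uniform index, then $X_I$ has distribution function $F$. By the standard property of the distributional transform \cite{Ruschendorf09}, $V_I/n$ is uniform on $(0,1)$ and $X_I=F^{-1}(V_I/n)$ a.s. Thus
\begin{equation}\label{eq:PIT}
\sum_i\pr(V_i\le v)=v\quad(0\le v\le n),\qquad X_i=F^{-1}(V_i/n)\ \text{ a.s.}
\end{equation}
Here and below, $M^{-1}(x):=\inf\{v:M(v)\ge x\}$ for a nondecreasing right-continuous function $M$. Thus $M^{-1}(x)\le v$ if and only if $x\le M(v)$.

For $v\in\R$ and $w\in[0,1]^n$ put
\[
Y_i(v):=1_{\{V_i\le v\}}-\pr(V_i\le v),\qquad Y:=\sum_iY_i,\qquad M_w(v):=v+\sum_iw_iY_i(v).
\]
For $s\in[0,1]$ we write $M_s(v)=v+sY(v)$. Then $M_0^{-1}$ is the identity, and $M_1^{-1}(j)=V_{(j)}$ for $j\in[n]$. Let $dH$ denote the Stieltjes measure of a function $H$. By \eqref{eq:PIT} the following properties hold.
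\begin{itemize}
\item[(P1)] $Y_i$ is determined by $V_i$, is right-continuous, and vanishes outside $[0,n]$. Moreover $\E Y_i\equiv0$, $|Y_i|\le1$ and $|dY_i|(\R)\le2$.
\item[(P2)] $\sum_i\E|dY_i|(I)\le2|I|$ for every interval $I$, where $|I|$ is its length.
\item[(P3)] $M_w$ is nondecreasing for every $w\in[0,1]^n$.
\end{itemize}
The rest of this section uses only (P1)--(P3) and Assumption \ref{as:LD}. It therefore remains valid if every $Y_i$ is replaced by $tY_i$, for a fixed $t\in(0,1]$.

For $r\in\R^\ell$ let $\Gamma(r)$ be the covariance matrix of $Y(r)=(Y(r_k))_k$, and let $B(r)^2$ be its least eigenvalue. Put
\[
R:=\sqrt{nD_1},\qquad\beta(r):=D_3R/B(r)^2 .
\]

\begin{lemma}\label{lem:basic}
For $r,u,y\in\R^\ell$, $x\in\R$ and $s\in[0,1]$:
\begin{enumerate}
\item[(i)] $\var(u\cdot Y(r))\le R^2|u|_1^2$, and hence $B(r)\le R$ and $D_3\le\beta(r)B(r)$ when $B(r)>0$;
\item[(ii)] $\|\Gamma(r+y)-\Gamma(r)\|_{\mathrm F}\le4\sqrt\ell\,D_1|y|$;
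\item[(iii)] $\|M_s^{-1}(x)-x\|_{L^{3/2}}\lesssim R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only pairs $(i,j)$ with $j\in N_i$ contribute to a covariance, which gives (i). For the same reason, (P2) gives
\[
|\cov(Y(v)-Y(v'),Y(v''))|\le D_1\sum_i\E|Y_i(v)-Y_i(v')|\le2D_1|v-v'|.
\]
So the $(j,k)$ entry of the matrix in (ii) is at most $2D_1(|y_j|+|y_k|)$ in absolute value, which proves (ii). If $|M_s^{-1}(x)-x|>z>0$, then $sY(x-z)\ge z$ or $sY(x+z)<-z$. By Chebyshev's inequality this has probability at most $2R^2/z^2$, and (iii) follows.
\end{proof}

We also use two standard Gaussian estimates; see \cite{DMR18}. If $S,S'$ are positive definite and $\lambda$ is the least eigenvalue of $S$, then
\begin{equation}\label{eq:gauss}
\dtv(\N(y,S),\N(0,S))\le\frac{|y|}{\sqrt\lambda},\qquad
\dtv(\N(0,S'),\N(0,S))\lesssim\frac{\|S'-S\|_{\mathrm F}}{\lambda}.
\end{equation}

\subsection{Smoothing of the ranks}\label{ssec:smooth}
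Fix $E\in\cM_q$, built from monotone sets $E_1,\dots,E_q$ with orientations $\xi^1,\dots,\xi^q$, and put $g:=q^{-1}1_E$. In this subsection $M$ and $M'$ are realizations of functions of the form $M_w$. For $a\in\R^\ell$ and $u\in[0,\infty)^\ell$ define
\[
\Omega(M,a,u):=\frac1q\sum_{j=1}^q\Big[1_{E_j}\big(M^{-1}(a+\xi^ju)\big)-1_{E_j}\big(M^{-1}(a-\xi^ju)\big)\Big]\in[0,1].
\]
Each bracket is $0$ or $1$. If the $j$th is $0$, then $1_{E_j}$ is constant on the box below. Hence
\begin{equation}\label{eq:osc}
\text{the oscillation of $g$ on }\prod_k\big[M^{-1}(a_k-u_k),M^{-1}(a_k+u_k)\big]\text{ is at most }\Omega(M,a,u).
\end{equation}
If $\sup|M'-M|\le d$, then $M^{-1}(x-d)\le(M')^{-1}(x)\le M^{-1}(x+d)$ for all $x$, and so
\begin{equation}\label{eq:perturb}
\Omega(M',a,u)\le\Omega(M,a,u+d\1).
\end{equation}

Fix $a\in\R^\ell$ and $h>0$, and define
\[
\Psi(M):=\E_{\vZ}\,g\big(M^{-1}(a+h\vZ)\big).
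\]
The coordinates of $M^{-1}(a+h\vZ)$ are independent, with distribution functions $\Phi((M(\cdot)-a_k)/h)$. This lets us differentiate $\Psi$, although $g$ is discontinuous.

For a right-continuous function $H$ of bounded variation and an interval $I$, put $\|H\|_I:=\sup_I|H|+|dH|(I)$ and $\|H\|:=\|H\|_\R$. Given $\vk=(k_1,\dots,k_p)\in[\ell]^p$ and such functions $H_1,\dots,H_p$, let $p_k:=\#\{j:k_j=k\}$ and
\[
f_k:=\Phi^{(p_k)}\Big(\frac{M-a_k}{h}\Big),\qquad P_k:=\prod_{j:\,k_j=k}H_j,\qquad\mu_k:=d(f_kP_k).
\]
Define the multilinear forms
\[
\Psi_{\vk}(M)[H_1,\dots,H_p]:=h^{-p}\int g\,d(\mu_1\otimes\dots\otimes\mu_\ell),\qquad
\Psi^{(p)}:=\sum_{\vk\in[\ell]^p}\Psi_{\vk}.
\]
The value of $\Psi_\vk$ is unchanged when the $k_j$ and the $H_j$ are permuted together, so $\Psi^{(p)}$ is symmetric.

Functions of bounded variation on $[-1,n+1]$ form a Banach algebra, $\Phi$ is entire, and $M_w$ does not depend on $w$ outside $[0,n]$. Thus $f_k$ is a smooth function of $w$ in the norm $\|\cdot\|$, and the product rule gives, with $\Psi^{(0)}=\Psi$,
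\begin{equation}\label{eq:deriv}
\partial_{w_i}\Psi^{(p)}(M_w)[H_1,\dots,H_p]=\Psi^{(p+1)}(M_w)[H_1,\dots,H_p,Y_i].
\end{equation}
The measure $df_k$ is the image of $h^{-1}\Phi^{(p_k+1)}((x-a_k)/h)\,dx$ under $M^{-1}$. Hence
\begin{equation}\label{eq:const}
\Psi_{\vk}(M)[1,\dots,1]=(-1)^p\,\partial_{a_{k_1}}\cdots\partial_{a_{k_p}}\Psi(M).
\end{equation}

The next lemma says that the derivatives only feel $g$ and $H_1$ within about $h$ ranks of $a$.

\begin{lemma}\label{lem:local}
Let $1\le p\le4$ and $\vk\in[\ell]^p$, and let $J=\{k_1,\dots,k_p\}$. For integers $\nu\ge1$ put
\[
I_{k,\nu}:=\big[M^{-1}(a_k-\nu h),M^{-1}(a_k+\nu h)\big],\qquad
\omega_\nu:=\E_{\vZ}\,\Omega(M,a+h\vZ_{J^c},\nu h\1_J).
\]
Then
\[
\big|\Psi_{\vk}(M)[H_1,\dots,H_p]\big|\lesssim h^{-p}\sum_{\nu\ge1}e^{-\nu}\omega_\nu\,\|H_1\|_{I_{k_1,\nu}}\prod_{j\ge2}\|H_j\|.
\]
\end{lemma}

\begin{proof}
For $k\notin J$, the measure $\mu_k$ is the law of $M^{-1}(a_k+hZ_k)$. Fix these coordinates. For $k\in J$ the function $f_k$ vanishes at $\pm\infty$, so $\mu_k$ has total mass zero. We may therefore subtract from $g$ its value at the point whose remaining coordinates are $M^{-1}(a_k)$, $k\in J$. The boxes $\Pi_\nu:=\prod_{k\in J}I_{k,\nu}$ contain this point and increase to $\R^J$. By \eqref{eq:osc}, the new integrand is at most $\Omega(M,a+h\vZ_{J^c},\nu h\1_J)$ in absolute value on $\Pi_\nu$.

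Put $I_{k,0}:=\emptyset$ and $\Pi_0:=\emptyset$, and let $k\in J$. Since $M$ is monotone, both $|df_k|(\R\setminus I_{k,\nu-1})$ and the supremum of $|f_k(v-)|$ over $v\notin I_{k,\nu-1}$ are at most
\[
\int_{|x|\ge\nu-1}|\Phi^{(p_k+1)}(x)|\,dx\lesssim e^{-\nu}.
\]
The product rule $d(fP)=f(\cdot-)\,dP+P\,df$ then gives
\[
|\mu_k|(I_{k,\nu}\setminus I_{k,\nu-1})\lesssim e^{-\nu}\|P_k\|_{I_{k,\nu}},\qquad|\mu_k|(I_{k,\nu})\lesssim\|P_k\|_{I_{k,\nu}}.
\]
As $|J|\le4$, the measure $\bigotimes_{k\in J}|\mu_k|$ gives $\Pi_\nu\setminus\Pi_{\nu-1}$ mass $\lesssim e^{-\nu}\prod_{k\in J}\|P_k\|_{I_{k,\nu}}$. The product rule also gives $\|HH'\|_I\le\|H\|_I\|H'\|$. Summing over $\nu$ and averaging over $\vZ$ finishes the proof.
\end{proof}

\subsection{Local dependence}
Let $(Y_i')_{i\in[n]}$ be an independent copy of $(Y_i)_{i\in[n]}$, with sum $Y'$. In the next lemma, $\Lambda_p$ denotes either $\Psi^{(p)}$ or the form
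\begin{equation}\label{eq:exp}
\Lambda_p(M)[H_1,\dots,H_p]=e^{\pi(M-M_0)}\,\pi(H_1)\cdots\pi(H_p),
\end{equation}
where $\pi$ is a fixed linear combination of point evaluations. Both families are symmetric and satisfy \eqref{eq:deriv}. As a function of one argument $H$, each has the form $\int\varphi\,dH+\int H\,d\mu$, with $\varphi$ bounded and $\mu$ a finite signed measure. By Fubini's theorem, a term with an argument $Y_i$ thus has mean zero whenever $V_i$ is independent of the collection formed by $M$ and the other arguments. The same holds for each $\Psi_\vk$, and for constant arguments $Y_i(v)$.

\begin{lemma}\label{lem:expand}
Fix $s\in[0,1]$ and write $\Lambda_p=\Lambda_p(M_s)$. Let $\Xi$ be a random variable such that $|\Lambda_4(M_w)[H_1,\dots,H_4]|\le\Xi$ whenever all $\|H_j\|\le3$ and $w\in[0,1]^n$ has at most $D_3$ coordinates different from $s$. Then
\[
\E\Lambda_1[Y]=s\,\E\Lambda_2[Y',Y']+\frac{s^2}2\,\E\Lambda_3[Y',Y',Y']+O\big(R^2D_3^2\,\E\Xi\big).
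\]
\end{lemma}

\begin{proof}
Put $S_i:=\sum_{l\in N_i}Y_l$ and $S_{ij}:=\sum_{l\in N_{ij}}Y_l$, with primed versions defined in the same way. For $N\subseteq[n]$ let $M^N:=M_s-s\sum_{l\in N}Y_l$, which depends only on $(V_l)_{l\notin N}$. For $j\in N_i$ and $k\in N_{ij}$, Assumption \ref{as:LD} gives
\begin{align*}
\E\Lambda_1(M^{N_i})[Y_i]&=0,\\
\E\Lambda_2(M^{N_{ij}})[Y_i,Y_j]&=\E\Lambda_2(M^{N_{ij}})[Y_i',Y_j'],\\
\E\Lambda_3(M^{N_{ijk}})[Y_i,Y_j,Y_k]&=\E\Lambda_3(M^{N_{ijk}})[Y_i',Y_j',Y_k'],\\
\E\Lambda_3(M^{N_k})[Y_i',Y_j',Y_k]&=0.
\end{align*}
Taylor expansion around $M_s$ turns these identities, in order, into
\begin{align*}
\E\Lambda_1[Y_i]&=s\,\E\Lambda_2[Y_i,S_i]-\tfrac{s^2}2\E\Lambda_3[Y_i,S_i,S_i]+O(D_1^3\,\E\Xi),\\
\E\Lambda_2[Y_i,Y_j]&=\E\Lambda_2[Y_i',Y_j']+s\,\E\Lambda_3[Y_i,Y_j,S_{ij}]-s\,\E\Lambda_3[Y_i',Y_j',S_{ij}]+O(D_2^2\,\E\Xi),\\
\E\Lambda_3[Y_i,Y_j,Y_k]&=\E\Lambda_3[Y_i',Y_j',Y_k']+O(D_3\,\E\Xi),\\
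\E\Lambda_3[Y_i',Y_j',Y_k]&=O(D_1\,\E\Xi).
\end{align*}
Substituting and summing over $i$, we obtain
\[
\E\Lambda_1[Y]=\sum_i\sum_{j\in N_i}\Big(s\,\E\Lambda_2[Y_i',Y_j']+\frac{s^2}2\E\Lambda_3[Y_i',Y_j',2S_{ij}'-S_i']\Big)+O(nD_1D_3^2\,\E\Xi).
\]
Now condition on the unprimed variables. Since $Y_i'$ is independent of $Y'-S_i'$, the second-order terms add up to $s\,\E\Lambda_2[Y',Y']$, and $\E\Lambda_3[Y_i',Y'-S_i',Y'-S_i']=0$. Hence
\[
\E\Lambda_3[Y_i',Y',Y']=\E\Lambda_3[Y_i',S_i',2Y'-S_i']=\sum_{j\in N_i}\E\Lambda_3[Y_i',Y_j',2S_{ij}'-S_i'].
\]
The last equality holds because $Y'-S_{ij}'$ is centered and independent of $(Y_i',Y_j')$. Summing over $i$ identifies the third-order terms.
\end{proof}

\subsection{Third moments}
Counting terms bounds a third moment of $Y$ by $O(nD_1D_2)$, which would lead to the order $D^2$. We do better by a positivity argument, in the spirit of the Landau--Glaeser inequality. Fix $r$ with $B(r)>0$, and drop it from $\Gamma$, $B$ and $\beta$. Let
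\[
\cT:=\sum_{j,k,l\in[\ell]}\E[Y(r_j)Y(r_k)Y(r_l)]\,\partial_j\partial_k\partial_l .
\]
A subscript on $\cT$ indicates the variable of differentiation.

\begin{lemma}\label{lem:third}
For all $u\in\R^\ell$,
\begin{equation}\label{eq:third}
|\E(u\cdot Y(r))^3|\lesssim D_3R\,|u|_1^2\,(u^{\mathsf T}\Gamma u)^{1/2}.
\end{equation}
Consequently, if $S\succeq c_1^2B^2I$ and $S\succeq c_2^2\Gamma$ with $c_1,c_2>0$, then for every bounded Borel function $f$,
\begin{equation}\label{eq:T}
\big|\cT_b\,\E f(b+S^{1/2}\vZ)\big|\lesssim\frac{\ell^2\beta}{c_1^2c_2}\,\big\|f(b+S^{1/2}\vZ)\big\|_{L^2}.
\end{equation}
\end{lemma}

\begin{proof}
Assume that $|u|_1=1$, and put $T:=u\cdot Y(r)$ and $v:=\E T^2\in(0,R^2]$. Let $|\tau|\le1/D_3$. Apply Lemma \ref{lem:expand} to \eqref{eq:exp}, with $s=1$ and $\pi(H)=\tau\,u\cdot H(r)$. We can take $\Xi=81e\,\tau^4e^{\tau T}$. This gives
\[
0\le\E\big[\tau T(e^{\tau T}-1)\big]=\E\big[\tau Te^{\tau T}\big]=\Big(\tau^2v+\frac{\tau^3}2\E T^3+O(\tau^4R^2D_3^2)\Big)\E e^{\tau T}.
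\]
Take $|\tau|=\sqrt v/(RD_3)$, with sign opposite to that of $\E T^3$. This proves \eqref{eq:third}.

Let $\kappa:=\E(S^{-1/2}Y(r))^{\otimes3}$ and $\gamma_0:=\ell\beta/(c_1^2c_2)$. For a unit vector $x$, apply \eqref{eq:third} to $u=S^{-1/2}x$ and use $|u|_1^2\le\ell|u|^2$. We get $|\kappa(x,x,x)|\lesssim\gamma_0$. By polarization, each of the $\ell$ matrices $(\kappa_{jkl})_{k,l}$ has operator norm $\lesssim\gamma_0$. Hence $\|\kappa\|_{\mathrm F}\lesssim\ell\gamma_0$. Differentiation of the Gaussian density gives
\[
\cT_b\,\E f(b+S^{1/2}\vZ)=\E\Big[f(b+S^{1/2}\vZ)\sum_{j,k,l}\kappa_{jkl}\big(Z_jZ_kZ_l-\delta_{jk}Z_l-\delta_{jl}Z_k-\delta_{kl}Z_j\big)\Big].
\]
By orthogonality of the Hermite polynomials, the sum has second moment $6\|\kappa\|_{\mathrm F}^2$. Now \eqref{eq:T} follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Joint distribution on the scale of ranks}
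The main step does not use Assumption \ref{as:F}.

\begin{proposition}\label{prop:rank}
Let $t\in(0,1]$, $E\in\cM_q$ and $r\in\R^\ell$ with $B(r)>0$. If $G\sim\N(0,\Gamma(r))$, then
\begin{equation}\label{eq:rank}
\big|\pr(M_t^{-1}(r)\in E)-\pr(r+tG\in E)\big|\le Kq\,\beta(r)/t^2,
\end{equation}
with $K\lesssim\ell^3$.
\end{proposition}

\begin{proof}
Keep $n$, $\ell$ and the law of the data fixed. Let $K_q$ be the least $K\ge\ell$ for which \eqref{eq:rank} holds for all $t$, $r$ and $E\in\cM_q$. It is finite, because $\beta(r)\ge D_3/R$.

Fix $t$, $r$ and $E$, and replace each $Y_i$ by $tY_i$. The new $M_s$, $\Gamma(\cdot)$ and $\beta(\cdot)$ are the old $M_{ts}$, $t^2\Gamma(\cdot)$ and $\beta(\cdot)/t^2$. So Section \ref{sec:prelim} applies to the new objects, and \eqref{eq:rank} holds for them with $K=K_q$ and with any $s\in(0,1]$ in place of $t$. From now on $\Gamma$, $B$ and $\beta$ denote the new values at $r$, and $G\sim\N(0,\Gamma)$. With $g=q^{-1}1_E$, put
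\[
\Delta_s(y):=\E g(M_s^{-1}(r+y))-\E g(r+y+sG),\qquad\delta:=\max\{K_1,K_q\}\,\beta .
\]
We must bound $|\Delta_1(0)|/\beta$.

\medskip\noindent\textit{Step 1: a priori bounds.}
We claim that for $s\in[\frac12,1]$ and $y\in\R^\ell$,
\begin{equation}\label{eq:apriori}
|\Delta_s(y)|\lesssim K_q\beta\Big(1+\frac{|y|}{\sqrt\ell R}\Big).
\end{equation}
Put $z:=4\sqrt\ell D_1|y|/B^2$. Since $D_1/B^2\le\beta/R$ and $K_q\ge\ell$, we have $z\le4K_q\beta|y|/(\sqrt\ell R)$. So the claim is trivial if $z\ge\frac12$. If $z<\frac12$, Lemma \ref{lem:basic}(ii) gives $\beta(r+y)\le2\beta$. Then \eqref{eq:rank} at $r+y$ and \eqref{eq:gauss} give $|\Delta_s(y)|\le8K_q\beta+O(z)$, which proves the claim.

Apply \eqref{eq:apriori}, with $q=1$, to each $E_j$ at the points $y\pm\xi^ju$, and use \eqref{eq:gauss}. For $s\in[\frac12,1]$ this gives
\begin{equation}\label{eq:anti}
\E\,\Omega(M_s,r+y,u)\lesssim\frac{|u|}B+K_1\beta\Big(1+\frac{|y|+|u|}{\sqrt\ell R}\Big).
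\end{equation}

\medskip\noindent\textit{Step 2: interpolation.}
Let $L\ge2$ be an absolute constant, chosen at the end. No implicit constant depends on $L$ until then. Put $\eta:=L\ell^2\beta$. We may assume that
\begin{equation}\label{eq:small}
L\ell\eta=L^2\ell^3\beta\le1,
\end{equation}
since otherwise $|\Delta_1(0)|\le L^2\ell^3\beta$. We show that for every $b\in\R^\ell$ with $|b|\le B$,
\begin{equation}\label{eq:smoothed}
|\E\Delta_1(b+\eta B\vZ)|\lesssim\ell^2\beta+\delta/L .
\end{equation}

Let $G_s\sim\N(0,\eta^2B^2I+(1-s^2)\Gamma)$, and put
\[
\psi(s):=\E g\big(M_s^{-1}(r+b+G_s)\big).
\]
Then $\psi(1)-\psi(0)=\E\Delta_1(b+\eta B\vZ)$. Fix $s\in(0,1)$ and set
\[
\eta_s:=(\eta^2+1-s^2)^{1/2},\qquad h:=\eta_sB,\qquad\gamma:=1+\delta/\eta .
\]
The vector $r+b+G_s$ has the law of $a+h\vZ$, where $a\sim\N(r+b,(1-s^2)(\Gamma-B^2I))$. By Lemma \ref{lem:basic}(i),
\begin{equation}\label{eq:sizes}
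\ell^2D_3\le h\le2R,\qquad\|a_k-r_k\|_{L^2}\le2R\quad(k\in[\ell]).
\end{equation}
We use the forms of Section \ref{ssec:smooth} with these $a$ and $h$, evaluated at $M_s$. We differentiate $\psi$ through $M_s$ by \eqref{eq:deriv}, and through the covariance of $G_s$ by the heat equation and \eqref{eq:const}. The derivatives involved are bounded because $h\ge\eta B$. The result is
\[
\psi'(s)=\E\Psi^{(1)}[Y]-s\sum_{\vk\in[\ell]^2}\Gamma_{k_1k_2}\,\E\Psi_\vk[1,1].
\]
Now apply Lemma \ref{lem:expand} conditionally on $a$, and use \eqref{eq:const} once more. This gives
\begin{equation}\label{eq:psi}
\psi'(s)=s\,\err_2+\frac{s^2}2(\err_3-\err_1)+O(\err_4),
\end{equation}
where
\begin{align*}
\err_1&:=\cT_b\,\E g\big(M_s^{-1}(r+b+G_s)\big),\\
\err_p&:=\sum_{\vk\in[\ell]^p}\E\Big(\Psi_\vk[Y',\dots,Y']-\Psi_\vk[Y'(r_{k_1}),\dots,Y'(r_{k_p})]\Big)\qquad(p=2,3),\\
\err_4&:=R^2D_3^2\,\E\Xi .
\end{align*}

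For $J\subseteq[\ell]$ with $|J|\le4$ and for $\nu\ge1$, define
\[
\bar\omega_{J,\nu}:=\E_\vZ\,\Omega\big(M_s,a+h\vZ_{J^c},\nu h\1_J+D_3\1\big)\in[0,1].
\]
By \eqref{eq:sizes}, we have $|\nu h\1_J+D_3\1|\le3\nu h$ and $\E|a-r+h\vZ_{J^c}|\lesssim\sqrt\ell R$. For $s\ge\frac12$, \eqref{eq:anti} therefore gives
\begin{equation}\label{eq:omega}
\E\bar\omega_{J,\nu}\lesssim\nu(\eta_s+\delta)\le\nu\gamma\eta_s .
\end{equation}
For $s<\frac12$ this bound is trivial, since then $\eta_s\ge\frac12$. Below, $J=J(\vk)$ is the set of entries of $\vk$.

\medskip\noindent\textit{Bound on $\err_4$.}
Each $w$ allowed in Lemma \ref{lem:expand} satisfies $\sup|M_w-M_s|\le D_3$. By Lemma \ref{lem:local} and \eqref{eq:perturb}, we may take $\Xi$ to be an absolute multiple of $h^{-4}\sum_{\vk\in[\ell]^4}\sum_\nu e^{-\nu}\bar\omega_{J,\nu}$. So \eqref{eq:omega} gives
\begin{equation}\label{eq:E4}
\err_4\lesssim\ell^4\beta^2\gamma\,\eta_s^{-3}.
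\end{equation}

\medskip\noindent\textit{Bound on $\err_2$ and $\err_3$.}
Fix $\vk$ and replace the arguments one at a time. This writes the summand of $\err_p$ as a sum of $p$ terms. After a permutation of $\vk$, each has the form
\[
\E\Psi_\vk[Y'-Y'(r_{k_1}),H_2,\dots,H_p],\qquad H_j\in\{Y',Y'(r_{k_j})\}.
\]
Condition on $a$ and the unprimed variables, and expand every argument as a sum over $[n]$. Let $i$ be the index in the first argument. For $p=2$, a term has mean zero unless the other index lies in $N_i$. For $p=3$, it has mean zero unless one of the other two indices, say $j$, lies in $N_i$ and the last lies in $N_{ij}$. So at most $2D_1D_3^{p-2}$ terms remain for each $i$.

Let $I_\nu^*$ be the smallest interval containing $r_{k_1}$ and the interval $I_{k_1,\nu}$ of Lemma \ref{lem:local}. Then $\|Y_i'-Y_i'(r_{k_1})\|_{I_{k_1,\nu}}\le2|dY_i'|(I_\nu^*)$. By (P2), the conditional means of these norms sum over $i$ to at most $4|I_\nu^*|$. Lemma \ref{lem:local} now shows that each of the $p$ terms is
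\[
O\Big(D_1D_3^{p-2}h^{-p}\sum_{\nu\ge1}e^{-\nu}\,\E\big[\bar\omega_{J,\nu}|I_\nu^*|\big]\Big).
\]
Lemma \ref{lem:basic}(iii), applied conditionally on $a$, and \eqref{eq:sizes} give $\big\||I_\nu^*|\big\|_{L^{3/2}}\lesssim\nu R$. By H\"older's inequality and \eqref{eq:omega},
\[
\E\big[\bar\omega_{J,\nu}|I_\nu^*|\big]\lesssim\nu R\,(\E\bar\omega_{J,\nu})^{1/3}\lesssim\nu^2R\,\gamma\,\eta_s^{1/3}.
\]
Sum over $\vk$, and use $\ell D_3\le h$ and $D_1R/B^2\le\beta$. We obtain
\begin{equation}\label{eq:E23}
|\err_2|+|\err_3|\lesssim\ell^2\beta\gamma\,\eta_s^{-5/3}.
\end{equation}

\medskip\noindent\textit{Bound on $\err_1$.}
The covariance of $G_s$ satisfies the hypothesis of \eqref{eq:T} with $c_1=\eta_s$ and $c_2=\sqrt{1-s^2}$. For $s<\frac12$ this gives $|\err_1|\lesssim\ell^2\beta$. For $s\ge\frac12$ write
\[
\E g\big(M_s^{-1}(r+b+G_s)\big)=\E g(r+b+G_s+sG)+\E\Delta_s(b+G_s).
\]
The covariance of $G_s+sG$ dominates $\Gamma$, so \eqref{eq:T} applies to the first term with $c_1=c_2=1$. For the second term, \eqref{eq:apriori} gives $\|\Delta_s(b+G_s)\|_{L^2}\lesssim\delta$. In all cases,
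\begin{equation}\label{eq:E1}
|\err_1|\lesssim\ell^2\beta\Big(1+\frac{\delta}{\eta_s^2\sqrt{1-s^2}}\Big).
\end{equation}

Since $1-s^2\ge1-s$, we have
\[
\int_0^1\eta_s^{-3}\,ds\le\frac2\eta,\qquad\int_0^1\eta_s^{-5/3}\,ds\le6,\qquad\int_0^1\frac{ds}{\eta_s^2\sqrt{1-s^2}}\le\frac4\eta .
\]
Insert \eqref{eq:E4}--\eqref{eq:E1} into \eqref{eq:psi} and integrate. As $\ell^2\beta\le\eta$, we get $|\psi(1)-\psi(0)|\lesssim\ell^2\beta\gamma=\ell^2\beta+\delta/L$. This is \eqref{eq:smoothed}.

\medskip\noindent\textit{Step 3: removing the noise when $q=1$.}
Here $E$ is monotone and $\delta=K_1\beta$. The complement of a monotone set is monotone, so we may assume that $\Delta_1(0)\ge0$. Let $\xi$ be the orientation of $E$, and take
\[
b:=L\sqrt\ell\,\eta B\,\xi,\qquad y:=b+\eta B\vZ .
\]
By \eqref{eq:small}, $|b|\le B$ and $\big\||y|\big\|_{L^2}\le2L\ell\eta B\le2B$.

On the event $\{|\vZ|\le L\sqrt\ell\}$ we have $\xi_ky_k\ge0$ for all $k$. There, monotonicity of $M_1^{-1}$ and of $E$, together with \eqref{eq:gauss}, gives $\Delta_1(y)\ge\Delta_1(0)-|y|/B$. The complementary event has probability at most $L^{-2}\le\frac14$. By \eqref{eq:apriori} and the Cauchy--Schwarz inequality, it contributes $O(\delta/L)$ to $\E\Delta_1(y)$. Hence, by \eqref{eq:smoothed},
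\[
\tfrac34\Delta_1(0)\le\E\Delta_1(y)+2L\ell\eta+O(\delta/L)\lesssim(L^2\ell^3+K_1/L)\,\beta .
\]
Taking the supremum over $t$, $r$ and $E$ gives
\begin{equation}\label{eq:K1}
K_1\lesssim L^2\ell^3+K_1/L .
\end{equation}

\medskip\noindent\textit{Step 4: general $q$.}
Take $b=0$. Use \eqref{eq:osc} and \eqref{eq:anti} with $u=\eta B(|Z_k|)_{k\in[\ell]}$, and use \eqref{eq:gauss} for the Gaussian term. This gives
\[
\E|\Delta_1(\eta B\vZ)-\Delta_1(0)|\lesssim\sqrt\ell\,\eta+K_1\beta .
\]
Combining this with \eqref{eq:smoothed} and taking the supremum, we get
\begin{equation}\label{eq:Kq}
K_q\lesssim L^2\ell^3+K_1+K_q/L .
\end{equation}
Choose $L$ to be at least twice the implicit constants in \eqref{eq:K1} and \eqref{eq:Kq}. Since $K_1$ and $K_q$ are finite, we obtain first $K_1\lesssim\ell^3$ and then $K_q\lesssim\ell^3$.
\end{proof}

\subsection{Joint distribution of the sample quantiles}

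\begin{proof}[Proof of Theorem \ref{thm:multi}]
Let $r_k:=n\alpha_k$. Since $F(m_k)=\alpha_k$, \eqref{eq:PIT} shows that a.s.\ $X_i\le m_k$ if and only if $V_i\le r_k$. Thus $\Gamma(r)=n\Sigma$ and $\beta(r)=\beta_n$. By Lemma \ref{lem:basic}(i), the diagonal entries of $\Sigma$ are at most $D_1$. In particular $\sigma^2\le D_1$, and
\begin{equation}\label{eq:betalow}
\sqrt{D_1/n}\le D_1/(\sigma\sqrt n)\le\beta_n .
\end{equation}
Put
\[
y_k:=\lfloor r_k\rfloor+1-r_k\in(0,1],\qquad T:=n^{-1/2}\big(M_1^{-1}(r+y)-r\big),\qquad G:=\Sigma^{1/2}\vZ .
\]
We now know that $K_q\lesssim\ell^3$. So \eqref{eq:apriori} with $t=s=1$, and \eqref{eq:gauss} for the shift $y$, give
\begin{equation}\label{eq:TG}
\sup_{E\in\cM_q}|\pr(T\in E)-\pr(G\in E)|\lesssim q\ell^3\beta_n+\frac{\sqrt\ell}{\sigma\sqrt n}\lesssim q\ell^3\beta_n .
\end{equation}

\medskip\noindent\textit{Return to the original scale.}
By \eqref{eq:PIT}, $W_k=\chi_k(T_k)$, where
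\[
\chi_k(z):=\theta_k\sqrt n\,\big(F^{-1}(\alpha_k+z/\sqrt n)-m_k\big).
\]
Let $0<|u|\le1/(8\rho)$ and $x_\pm:=(u\pm4\rho u^2)/\theta_k$. Then $|x_\pm|\le\varepsilon$ and $Ax_\pm^2\le\frac94\rho u^2$. By Assumption \ref{as:F}, $F(m_k+x_-)<\alpha_k+u<F(m_k+x_+)$. Consequently
\begin{equation}\label{eq:chi}
|\chi_k(z)-z|\le4\rho z^2/\sqrt n\qquad\text{for }|z|\le z_0:=\sqrt n/(8\rho),
\end{equation}
where the case $z=0$ follows by monotonicity.

Let $\tilde\chi_k(z):=\chi_k((z\wedge z_0)\vee(-z_0))$ and $\tilde\chi(x):=(\tilde\chi_k(x_k))_k$. Each $\tilde\chi_k$ is nondecreasing, so the class $\cM_q$ is closed under preimages by $\tilde\chi$. By Lemma \ref{lem:basic}(iii), $\E|T_k|\lesssim\sqrt{D_1}$, and the same holds for $G_k$. Markov's inequality and \eqref{eq:betalow} give
\[
\pr(|T|_\infty>z_0)+\pr(|G|_\infty>z_0)\lesssim\ell\rho\beta_n .
\]
Together with \eqref{eq:TG}, this bounds $|\pr(\vW\in E)-\pr(\tilde\chi(G)\in E)|$ by a multiple of $q\ell^3(1+\rho)\beta_n$. A union bound over the $q$ generating sets now reduces \eqref{eq:main} to showing that, for a monotone set $E$,
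\begin{equation}\label{eq:last}
\pr\big(|G|_\infty\le z_0,\ 1_E(\tilde\chi(G))\ne1_E(G)\big)\lesssim\ell^{3/2}\rho\beta_n .
\end{equation}

Let $\xi$ be the orientation of $E$, and put
\[
\tau^{-2}:=\xi^{\mathsf T}\Sigma^{-1}\xi,\qquad\zeta:=\tau^2\xi^{\mathsf T}\Sigma^{-1}G,\qquad G^\perp:=G-\zeta\xi .
\]
Then $\zeta\sim\N(0,\tau^2)$ is independent of $G^\perp$. Also $\tau\ge\sigma/\sqrt\ell$ and $\E|G^\perp|^2+\ell\tau^2=\operatorname{tr}\Sigma\le\ell D_1$. Given $G^\perp$, the set $\{x\in\R:G^\perp+x\xi\in E\}$ is a half-line, with endpoint $x_0\in[-\infty,\infty]$. On the event in \eqref{eq:last}, monotonicity and \eqref{eq:chi} force
\[
|\zeta-x_0|\le|\tilde\chi(G)-G|_\infty\le8\rho\,(|G^\perp|^2+\zeta^2)/\sqrt n .
\]
Split according to $j\tau\le|\zeta|<(j+1)\tau$, where the density of $\zeta$ is at most $e^{-j^2/2}/\tau$. The probability in \eqref{eq:last} is then at most
\[
\sum_{j\ge0}\frac{e^{-j^2/2}}\tau\cdot\frac{16\rho\,(\E|G^\perp|^2+(j+1)^2\tau^2)}{\sqrt n}\lesssim\frac{\ell^{3/2}\rho D_1}{\sigma\sqrt n}.
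\]
By \eqref{eq:betalow} this proves \eqref{eq:last}, and hence \eqref{eq:main}.

\medskip\noindent\textit{Convex sets.}
By inner regularity, and since the convex hull of a compact set is compact, it suffices to treat nonempty compact convex sets $E$. For $\xi\in\{-1,1\}^\ell$, the set $E_\xi:=\{x+\xi u:x\in E,\ u\in[0,\infty)^\ell\}$ is closed and monotone, and it contains $E$. If $x\notin E$, there is $v$ with $v\cdot x<\min_{x'\in E}v\cdot x'$. Then $x\notin E_\xi$ for any $\xi$ with $\xi_kv_k\ge0$ for all $k$. Hence $E=\bigcap_\xi E_\xi\in\cM_{2^\ell}$.
\end{proof}

\section{Optimal rate of convergence}\label{sec:optimal}

We first consider the median. Take $n_0$ independent uniform variables on $(0,1)$, with $n_0$ even, and repeat each of them $d$ times. Then $D_1=D_3=d$, $\sigma^2=d/4$ and $\beta_n=4/\sqrt{n_0}$. Moreover,
\[
\frac12-\pr\Big(Q_1\le\frac12\Big)=\frac12\binom{n_0}{n_0/2}2^{-n_0}\approx\beta_n .
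\]
So Theorem \ref{thm:uni} is sharp when $\sigma^2\approx D_1\approx D_3$. In particular, $n^{-1/2}$ is the exact worst-case rate for bounded neighborhoods. The lower bound in the conjecture of \cite{DT22} has to be read in this worst-case sense, since the i.i.d.\ computation in \cite[Section 5]{DT22} gives an error $o(n^{-1/2})$ along odd $n$ when $F''$ vanishes at the median.

For two quantiles a different mechanism appears. A large fluctuation in one direction creates a Bahadur remainder that is visible in a direction of small variance.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Repeating each observation $d$ times leaves the sample quantiles unchanged. It multiplies $n$, $\Sigma$ and the $D_i$ by $d$, and $\vW$ by $\sqrt d$. Neither $\beta_n$ nor the approximation error changes. So we may assume that $d=1$ and $n=2n_1+n_2\approx n_1$.

Divide $(0,1)$ into four equal cells, numbered from left to right. The sample consists of $n_1$ pairs and $n_2$ single uniform variables, all independent. To form a pair, choose $c\in\{1,2,3,4\}$ uniformly, and then draw independent uniform points from the cells $c$ and $5-c$. Every observation is uniform on $(0,1)$, and $D_1=D_2=D_3=2$. We have $\theta_k=1$ and $V_i=nX_i$, and we may take $\rho=4$.

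Let $r=(n/4,3n/4)$, and let $J+n_1/2$ be the number of pairs with $c\in\{1,4\}$. The pairs contribute $(J,-J)$ to $Y(r)$. Hence
\[
n\Sigma=\frac{n_1}4\begin{pmatrix}1&-1\\-1&1\end{pmatrix}+\frac{n_2}{16}\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad
\sigma^2=\frac{n_2}{4n},\qquad\beta_n\approx b:=\frac{\sqrt{n_1}}{n_2}.
\]
The variable $Y(r_1)+Y(r_2)$ is a sum of $n_2$ i.i.d.\ bounded variables. It is independent of $J$ and has variance $s^2:=n_2/2$. Put
\[
T_k:=V_{(r_k+1)}-r_k,\qquad H_k:=T_k+Y(r_k),\qquad H:=H_1+H_2,\qquad U:=-\frac{Y(r_1)+Y(r_2)}s .
\]
Then $\sqrt n\,(W_1+W_2)/s=U+H/s$, while the same linear form of $\Sigma^{1/2}\vZ$ is standard normal. It therefore suffices to prove that $\dks(U+H/s,Z)\gtrsim b$.

Let $\mathcal F$ record the cell of every observation. Let $\Delta$ be the largest deviation of a cell count from $n/4$. Then $|Y(r_k)|\le\Delta$, and $\E\Delta^p=O(n^{p/2})$ for $1\le p\le8$.

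Condition on $\mathcal F$ and suppose that $\Delta\le n/16$. If $Y(r_k)\le0$, then $V_{(r_k+1)}$ is the $j$th point to the right of $r_k$, with $j=1-Y(r_k)$. Otherwise it is the $j$th point to the left, with $j=Y(r_k)$. In either case it lies in a cell adjacent to $r_k$, so $T_1$ and $T_2$ are conditionally independent. If this cell holds $N=n/4+O(\Delta)$ points, then $4|T_k|/n$ has the $\mathrm{Beta}(j,N+1-j)$ law. The mean and variance of this law are
\[
\frac j{N+1}\qquad\text{and}\qquad\frac{j(N+1-j)}{(N+1)^2(N+2)},
\]
and its kurtosis is at most $9$, as both parameters are at least $1$. Therefore, on $\{\Delta\le n/16\}$,
\[
\E[H_k\mid\mathcal F]=O(1+\Delta^2/n),\qquad\var(H_k\mid\mathcal F)=|Y(r_k)|+O(1+\Delta^2/n),
\]
and the conditional fourth central moment of $H_k$ is $O(1+\Delta^2)$. The event $\{\Delta>n/16\}$ has probability $O(n^{-4})$, and always $|H|=O(n)$. Also $\E\big||Y(r_k)|-|J|\big|=O(s)$. Altogether,
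\[
\E\big|\E[H\mid\mathcal F]\big|=O(1),\qquad\E\big|\E[H^2\mid\mathcal F]-2|J|\big|=O(s),\qquad\E|H|^3=O(n^{3/4}).
\]

Let $f(x)=e^{-x^2/2}$. The variable $U$ is $\mathcal F$-measurable and independent of $J$, so Taylor's formula gives
\[
\E f(U+H/s)=\E f(U)+\frac{\E|J|}{s^2}\,\E f''(U)+O\big(s^{-1}+b^{3/2}\big).
\]
By the classical Berry--Esseen theorem, $\E f(U)=\E f(Z)+O(s^{-1})$ and $\E f''(U)=\E f''(Z)+O(s^{-1})$. Here $\E f''(Z)=-2^{-3/2}$, and $\E|J|/s^2\approx b\le1$. The hypothesis on $n_2$ gives $s^{-1}+b^{3/2}\lesssim b/\sqrt{L_0}$. For $L_0$ large enough, it follows that
\[
\E f(Z)-\E f(U+H/s)\gtrsim b .
\]
Since $f$ has total variation $2$, the left-hand side is at most $2\,\dks(U+H/s,Z)$.
\end{proof}

Finally, take $n_2\approx L_0\sqrt{n_1}$ and $d\approx\sqrt{n_1}$ in Theorem \ref{thm:lower}. Then $\sigma\approx1$ and $D_3\approx n^{1/3}$, while the error stays bounded away from zero. Thus, when only $\rho$ and $1/\sigma$ are assumed bounded, the condition $D_3=o(n^{1/3})$ for the joint Gaussian approximation cannot be relaxed to $D_3=O(n^{1/3})$.

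\begin{thebibliography}{99}

\bibitem{Bahadur66} R. R. Bahadur, A note on quantiles in large samples, \emph{Ann. Math. Statist.} 37 (1966), 577--580.

\bibitem{BKR89} A. D. Barbour, M. Karo\'nski and A. Ruci\'nski, A central limit theorem for decomposable random variables with applications to random graphs, \emph{J. Combin. Theory Ser. B} 47 (1989), 125--145.

\bibitem{Bolthausen84} E. Bolthausen, An estimate of the remainder in a combinatorial central limit theorem, \emph{Z. Wahrsch. Verw. Gebiete} 66 (1984), 379--386.

\bibitem{CSZ26} Z.-J. Cai, Q.-M. Shao and Z.-S. Zhang, Refined Berry--Esseen bounds under local dependence, arXiv:2602.02217 (2026).

\bibitem{ChenShao04} L. H. Y. Chen and Q.-M. Shao, Normal approximation under local dependence, \emph{Ann. Probab.} 32 (2004), 1985--2028.

\bibitem{DMR18} L. Devroye, A. Mehrabian and T. Reddad, The total variation distance between high-dimensional Gaussians with the same mean, arXiv:1810.08693 (2018).

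\bibitem{DT22} P. S. Dey and G. Terlov, Berry--Esseen theorem for sample quantiles with locally dependent data, arXiv preprint (2022).

\bibitem{Fang16} X. Fang, A multivariate CLT for bounded decomposable random vectors with the best known rate, \emph{J. Theoret. Probab.} 29 (2016), 1510--1523.

\bibitem{Fang19} X. Fang, Wasserstein-2 bounds in normal approximation under local dependence, \emph{Electron. J. Probab.} 24 (2019).

\bibitem{Gotze91} F. G\"otze, On the rate of convergence in the multivariate CLT, \emph{Ann. Probab.} 19 (1991), 724--739.

\bibitem{Janisch26} M. Janisch, A truncated-moment Berry--Esseen bound for dependency graphs, arXiv:2611.36519 (2026).

\bibitem{JL24} M. Janisch and T. Leh\'ericy, Berry--Esseen-type estimates for random variables with a sparse dependency graph, \emph{J. Theoret. Probab.} 37 (2024), 3627--3653.

\bibitem{Kiefer67} J. Kiefer, On Bahadur's representation of sample quantiles, \emph{Ann. Math. Statist.} 38 (1967), 1323--1342.

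\bibitem{LahiriSun09} S. N. Lahiri and S. Sun, A Berry--Esseen theorem for sample quantiles under weak dependence, \emph{Ann. Appl. Probab.} 19 (2009), 108--126.

\bibitem{Reiss74} R.-D. Reiss, On the accuracy of the normal approximation for quantiles, \emph{Ann. Probab.} 2 (1974), 741--744.

\bibitem{Reiss89} R.-D. Reiss, \emph{Approximate Distributions of Order Statistics}, Springer, New York, 1989.

\bibitem{RinottRotar96} Y. Rinott and V. Rotar, A multivariate CLT for local dependence with $n^{-1/2}\log n$ rate and applications to multivariate graph related statistics, \emph{J. Multivariate Anal.} 56 (1996), 333--350.

\bibitem{Rollin13} A. R\"ollin, Stein's method in high dimensions with applications, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013), 529--549.

\bibitem{Ruschendorf09} L. R\"uschendorf, On the distributional transform, Sklar's theorem, and the empirical copula process, \emph{J. Statist. Plann. Inference} 139 (2009), 3921--3927.

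\bibitem{Sen68} P. K. Sen, Asymptotic normality of sample quantiles for $m$-dependent processes, \emph{Ann. Math. Statist.} 39 (1968), 1724--1730.

\bibitem{ShaoZhang22} Q.-M. Shao and Z.-S. Zhang, Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms, \emph{Bernoulli} 28 (2022), 1548--1576.

\end{thebibliography}

\end{document}
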